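\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Short Proof of the Watanabe-Kuzuoka Bounds\\ for Universal Wyner-Ziv Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe and Kuzuoka bounded the rate needed for Wyner-Ziv coding of a known i.i.d.\ source when the side-information comes from an unknown channel, possibly with memory, that only has to meet a distortion constraint. We give a short proof of their upper and lower bounds, for both the maximum and the average constraint. The setting is theirs: the alphabets are finite, the distortion measures are additive and can be made zero for every source letter, and the encoder may randomize privately. Both upper bounds come from one table of independent random numbers, whose rows are the messages. The minimax theorem supplies a single decoding rule for the whole class of channels, and the Chernoff bound shows that one table serves all relevant pairs of sequences. No intermediate code with common randomness is needed, and no type classes are counted.
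\end{abstract}

\section{Introduction}

Wyner and Ziv \cite{wz} determined the optimal rate of lossy compression when the decoder observes the source through a known memoryless channel. Watanabe and Kuzuoka \cite{wk} asked what rate is needed when one knows only that the side-information is within distortion $E$ of the source. This happens, for instance, when the decoder holds a coarse copy of the source that was made by an unknown method.

The constraint on the channel may be imposed with high probability or in expectation. For a target distortion $D$, this gives two rate-distortion functions, $R_m(D|E)$ and $R_a(D|E)$. The main theorem of \cite{wk} bounds $R_m(D|E)$ from below by the worst Wyner-Ziv rate in the class, and from above by a minimax conditional mutual information. A second theorem bounds $R_a(D|E)$. In this paper we prove both theorems for all $D,E\ge0$ in the original setting, which has finite alphabets, a known i.i.d.\ source, a zero-distortion letter for every source letter, and stochastic encoders.

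The difficulty lies in the upper bounds. The channel sees the whole source block and may be tailored to the code, so the usual Markov lemma does not apply. The proof in \cite{wk} first builds a code for memoryless channels from universal Slepian-Wolf coding and privacy amplification. It then passes to general channels by a shared random permutation and the method of types, and finally reduces the shared randomness until it can be transmitted. This is done once for each class and takes eleven lemmas, apart from those in the appendix.

Our proof has three lemmas and rests on two observations. First, the minimax theorem gives one backward channel $Q(u|y)$ that is good enough for every channel in the class. With $Q$ fixed, the rate needed for a pair $(x^n,y^n)$ is an average over letters, just as the distortion is. Second, the messages can be generated as independent trials. If the encoder chooses uniformly among the messages that fit $x^n$, its success probability on $(x^n,y^n)$ is at least a ratio of two binomial counts. The Chernoff bound controls these counts for all pairs at once, so the first code we construct is already the final one. The two upper bounds use the same construction with different choices of $Q$.

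Let us indicate the related work and the ideas that we borrow.

The closest later work that we know is by Budkuley, Dey and Prabhakaran \cite{bdp} and, with Jaggi, \cite{bdjp}. They prove bounds of the same form for a remote source observed through an arbitrarily varying channel. They use a binned codebook for each type, a uniform choice among the jointly typical codewords, and a refined Markov lemma, and in \cite{bdjp} they eliminate the common randomness in a further step. Padda and Touchette \cite{pt} simulate a channel on individual sequences with side-information, using types, an estimate of the joint type, and shared randomness.

Comparing common uniform numbers with the sender's distribution and with a multiple of the receiver's distribution is the sampling idea of Braverman and Rao \cite{br}; see also \cite{ajw}. Li and Anantharam \cite{la} gave a one-shot proof of the ordinary Wyner-Ziv theorem without binning by a related matching argument. A Chernoff bound followed by a union bound over all inputs is the estimate behind Ahlswede's elimination technique \cite{ahlswede} and Newman's theorem \cite{newman}. There it is applied to independent copies of a finished code, whereas we apply it to single messages. That one additive decoding metric suffices for a convex class is known in channel coding \cite{cn,az}.

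For the lower bounds we keep the strategy of \cite{wk}. For the maximum distortion class, passing to a convergent subsequence replaces the continuity lemma used there, and covers $D=0$ without a separate argument.

Section \ref{sec:prelim} formulates the problem, and Section \ref{sec:main} states the theorems. They are proved in Sections \ref{sec:max} and \ref{sec:avg}. Beyond elementary probability and the basic properties of information measures, we use only the minimax theorem and the Chernoff bound, which are stated in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

All alphabets are finite and logarithms are natural. We write ${\cal P}({\cal Y}|{\cal X})$ for the set of channels from ${\cal X}$ to ${\cal Y}$, and ${\cal P}_+({\cal Y}|{\cal X})$ for those whose entries are all positive. The memoryless extension of $W$ is $W^{\times n}$, the relative entropy is $\KL(\cdot\|\cdot)$, and $\|\cdot\|$ is the $\ell_1$ norm. Empirical distributions are written $P_{x^n}$ and $P_{x^ny^n}$. For a function $g$ and a distribution $\pi$ on ${\cal X}\times{\cal Y}$, let
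\[
g(\pi):=\sum_{x,y}\pi(x,y)g(x,y),\qquad
g_n(x^n,y^n):=\frac1n\sum_{t=1}^n g(x_t,y_t)=g(P_{x^ny^n}).
\]
When $\pi(x,y)=P_X(x)W(y|x)$, we write $g(P_X,W)$ for $g(\pi)$.

\subsection{Problem Formulation}

The source $X^n$ is i.i.d.\ with distribution $P_X$. The side-information $Y^n$ is the output of an arbitrary channel $W^n\in{\cal P}({\cal Y}^n|{\cal X}^n)$. We are given distortion measures $e:{\cal X}\times{\cal Y}\to[0,\infty)$ and $d:{\cal X}\times\hat{\cal X}\to[0,d_{\max}]$. As in \cite{wk}, every $x$ has letters $y_0(x)$ and $\hat x_0(x)$ with
\[
e(x,y_0(x))=d(x,\hat x_0(x))=0.
\]
The maximum distortion class and the average distortion class are
\begin{align*}
{\cal W}_m(E)&:=\big\{\{W^n\}:\ \Pr\{e_n(X^n,Y^n)>E\}\le\delta\ \text{ for all }\delta>0,\ n\ge n_0(\delta)\big\},\\
{\cal W}_a(E)&:=\big\{\{W^n\}:\ \mathbb{E}[e_n(X^n,Y^n)]\le E\ \text{ for all }n\big\}.
\end{align*}
The function $n_0(\cdot)$ is common to the whole class. Our proofs hold for every choice of it.

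A code consists of a stochastic encoder $f_n:{\cal X}^n\to{\cal M}_n$ and a deterministic decoder $\psi_n:{\cal M}_n\times{\cal Y}^n\to\hat{\cal X}^n$. The randomness of the encoder is independent of $(X^n,Y^n)$ and is not given to the decoder. The rate is $\frac1n\log|{\cal M}_n|$, and the reproduction is $\hat X^n=\psi_n(f_n(X^n),Y^n)$.

\begin{definition}
A number $R$ is achievable for a class if, for every $\varepsilon>0$ and all sufficiently large $n$, there is one code of rate at most $R+\varepsilon$ that satisfies
\begin{equation}
\mathbb{E}[d_n(X^n,\hat X^n)]\le D+\varepsilon \label{eq:mean}
\end{equation}
for all channels of the class. The least achievable numbers for ${\cal W}_m(E)$ and ${\cal W}_a(E)$ are denoted by $R_m(D|E)$ and $R_a(D|E)$.
\end{definition}

We also consider the requirement
\begin{equation}
\Pr\{d_n(X^n,\hat X^n)>D+\varepsilon\}\le\varepsilon. \label{eq:excess}
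\end{equation}
Since $d$ is bounded, achievability under \eqref{eq:excess} implies achievability under \eqref{eq:mean}.

\subsection{Heegard-Berger Problem}

In this problem \cite{hb}, a deterministic encoder sends one message to two decoders, and decoder $j$ observes $X^n$ through $W_j^{\times n}$. We denote by $R_{HB}(D_1,D_2|W_1,W_2)$ the least $R$ such that, for every $\varepsilon>0$ and all large $n$, some code of rate at most $R+\varepsilon$ has expected distortion at most $D_j+\varepsilon$ at decoder $j$, for $j=1,2$. Only this definition will be needed.

\section{Main Result}
\label{sec:main}

\subsection{Convex Form of WZ Rate-Distortion Function}

Following \cite{willems,wk}, we take as the auxiliary alphabet ${\cal U}$ the set of maps $u:{\cal Y}\to\hat{\cal X}$. For $V\in{\cal P}({\cal U}|{\cal X})$ and $W\in{\cal P}({\cal Y}|{\cal X})$, let $(U,X,Y)$ have distribution $P_X(x)V(u|x)W(y|x)$, and put
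\[
\phi(V,W):=I(U;X|Y),\qquad d(V,W):=\mathbb{E}[d(X,U(Y))].
\]
Both functions are continuous in $(V,W)$. Define
\begin{align*}
{\cal W}_1(E)&:=\{W: e(P_X,W)\le E\},\\
{\cal V}(W,D)&:=\{V: d(V,W)\le D\},\\
{\cal V}(E,D)&:=\{V: d(V,W)\le D\text{ for all }W\in{\cal W}_1(E)\}.
\end{align*}
These sets are compact and convex. The first contains the channel $W_0$ that maps $x$ to $y_0(x)$. The other two contain the channel $V_0$ that maps $x$ to the constant function $\hat x_0(x)$. The Wyner-Ziv rate-distortion function is
\[
R_{WZ}(D|W)=\min_{V\in{\cal V}(W,D)}\phi(V,W),
\]
and we may take this formula as its definition.

For $V\in{\cal P}({\cal U}|{\cal X})$ and $Q\in{\cal P}_+({\cal U}|{\cal Y})$, we assign a rate and a distortion to each pair of letters:
\[
r(x,y):=\KL\big(V(\cdot|x)\,\|\,Q(\cdot|y)\big),\qquad
s(x,y):=\sum_u V(u|x)\,d(x,u(y)).
\]
We write $r_{V,Q}$ when $V$ and $Q$ vary. Then $s(P_X,W)=d(V,W)$, and
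\[
r_{V,Q}(P_X,W)=\phi(V,W)+\sum_y P_Y(y)\,\KL\big(P_{U|Y}(\cdot|y)\,\|\,Q(\cdot|y)\big).
\]
Letting $Q$ tend to $P_{U|Y}$ gives a variational formula of the kind used in Blahut's algorithm \cite{blahut}:
\begin{equation}
\phi(V,W)=\inf_{Q\in{\cal P}_+({\cal U}|{\cal Y})} r_{V,Q}(P_X,W). \label{eq:var}
\end{equation}
The function $r_{V,Q}(P_X,W)$ is continuous, linear in $W$, and jointly convex in $(V,Q)$. In particular, \eqref{eq:var} shows that $\phi$ is convex in $V$.

\begin{lemma}
\label{lem:minimax}
With $V$, $W$ and $Q$ ranging over ${\cal V}(E,D)$, ${\cal W}_1(E)$ and ${\cal P}_+({\cal U}|{\cal Y})$, we have
\[
\min_V\max_W\phi(V,W)=\max_W\min_V\phi(V,W)=\inf_{V,Q}\max_W r_{V,Q}(P_X,W).
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:var} and the minimax theorem,
\begin{align*}
\min_V\max_W\phi(V,W)
&\le\inf_{V,Q}\max_W r_{V,Q}(P_X,W)
=\max_W\inf_{V,Q} r_{V,Q}(P_X,W)\\
&=\max_W\min_V\phi(V,W)
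\le\min_V\max_W\phi(V,W).
\end{align*}
Hence equality holds throughout.
\end{IEEEproof}

\subsection{Statements of General Results}

The first theorem concerns the maximum distortion class.

\begin{theorem}[{\cite[Theorem 6 and Remark 3]{wk}}]
\label{thm:max}
For all $D,E\ge0$,
\begin{equation}
R_m(D|E)\ge\sup_{W\in{\cal W}_1(E)}R_{WZ}(D|W) \label{eq:max-lower}
\end{equation}
and
\begin{equation}
R_m(D|E)\le\min_{V\in{\cal V}(E,D)}\max_{W\in{\cal W}_1(E)}\phi(V,W)
=\max_{W\in{\cal W}_1(E)}\min_{V\in{\cal V}(E,D)}\phi(V,W). \label{eq:max-upper}
\end{equation}
Both bounds remain true when \eqref{eq:mean} is replaced by \eqref{eq:excess}.
\end{theorem}
\begin{IEEEproof}
The proof is given in Section \ref{sec:max}.
\end{IEEEproof}

\begin{remark}
For $D>0$ the supremum in \eqref{eq:max-lower} is a maximum, as written in \cite{wk}. Indeed, if $V$ is optimal for $W$ and $0<\theta<1$, then $(1-\theta)V+\theta V_0$ lies in ${\cal V}(W',D)$ for all $W'$ near $W$. Letting $\theta\downarrow0$ shows that $R_{WZ}(D|\cdot)$ is upper semicontinuous. For $D=0$, \cite[Remark 7]{wk} states the lower bound as $\lim_{\epsilon\downarrow0}\max_W R_{WZ}(\epsilon|W)$. That form follows from \eqref{eq:max-lower}, because $R_{WZ}(\epsilon|W)\le R_{WZ}(0|W)$.
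\end{remark}

The second theorem concerns the average distortion class.

\begin{theorem}[{\cite[Theorem 10]{wk}}]
\label{thm:avg}
Let $D,E\ge0$. For every $\lambda\in[0,1]$ and all channels $W_1,W_2$ with $\lambda e(P_X,W_1)+(1-\lambda)e(P_X,W_2)\le E$, there are $D_1,D_2\in[0,d_{\max}]$ with $\lambda D_1+(1-\lambda)D_2\le D$ such that
\begin{equation}
R_a(D|E)\ge R_{HB}(D_1,D_2|W_1,W_2). \label{eq:avg-lower}
\end{equation}
Moreover,
\begin{equation}
R_a(D|E)\le\min_{V\in{\cal V}(E,D)}I(U;X). \label{eq:avg-upper}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Section \ref{sec:avg}.
\end{IEEEproof}

The max-min lower bound of \cite{wk} is obtained from \eqref{eq:avg-lower} by minimizing over $(D_1,D_2)$ and then maximizing over $(\lambda,W_1,W_2)$. Their second lower bound is the case in which $W_1$ has a constant output.

\subsection{Binary Hamming Example}

This example shows the role of $Q$ and is not used in the proofs. Let $X$ be a uniform bit, let $e$ and $d$ be Hamming distortions on $\{0,1\}$, and take $0<E\le\frac12$, $0\le q\le\frac12$ and $0<\lambda<1$. With probability $1-\lambda$, let $V$ output the identity function. Otherwise, let it output a constant function whose value is $x$ flipped with probability $q$. Drop the unused fourth function from ${\cal U}$. Define $Q$ in the same way, with $y$ in place of $x$ and $c=q(1-E)+(1-q)E$ in place of $q$. With $h$ the binary entropy,
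\begin{align*}
r(x,y)&=\lambda[h(c)-h(q)]+\lambda(1-2q)\,\big(e(x,y)-E\big)\log\frac{1-c}{c},\\
s(x,y)&=\lambda q+(1-\lambda)e(x,y).
\end{align*}
Thus every pair of sequences with $e_n\le E$ has $r_n\le\lambda[h(c)-h(q)]$ and $s_n\le\lambda q+(1-\lambda)E$. These are the rate and the distortion of $V$ on the binary symmetric channel with crossover probability $E$. Lemma \ref{lem:individual} below turns such inequalities into a code.

\section{Proof of Theorem \ref{thm:max}}
\label{sec:max}

It suffices to prove the converse part under \eqref{eq:mean} and the direct part under \eqref{eq:excess}.

\subsection{Proof of Converse Part}

Let $R=R_m(D|E)$, $W\in{\cal W}_1(E)$ and $0<\theta<1$. Put $W_\theta=(1-\theta)W+\theta W_0$, and let $Y^n$ be the output of $W_\theta^{\times n}$. Since $e(P_X,W_\theta)\le(1-\theta)E$, the event $e_n(X^n,Y^n)>E$ has probability tending to zero. (For $E=0$ its probability is zero.) Replacing $Y^n$ by $(y_0(X_1),\ldots,y_0(X_n))$ on this event gives a channel that never violates the constraint, and so belongs to ${\cal W}_m(E)$. The replacement changes the expected distortion of any code by at most $d_{\max}$ times the probability of the event. Hence, for large $n$, some code of rate at most $R+\theta$ has expected distortion at most $D+2\theta$ on $W_\theta^{\times n}$.

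We apply the usual argument of \cite{wz} to this code. Let $M=f_n(X^n)$, and let $U_t\in{\cal U}$ map $y$ to the $t$-th letter of $\psi_n(M,(Y_1,\ldots,Y_{t-1},y,Y_{t+1},\ldots,Y_n))$. Then $\hat X_t=U_t(Y_t)$, and $U_t-X_t-Y_t$ is a Markov chain because the channel is memoryless. So $V_\theta:=\frac1n\sum_t P_{U_t|X_t}$ satisfies $d(V_\theta,W_\theta)\le D+2\theta$. Also,
\begin{align*}
n(R+\theta)\ge I(M;X^n|Y^n)
&=\sum_{t=1}^n\big[H(X_t|Y_t)-H(X_t|M,Y^n,X^{t-1})\big]\\
&\ge\sum_{t=1}^n I(U_t;X_t|Y_t)\ \ge\ n\,\phi(V_\theta,W_\theta),
\end{align*}
since $(U_t,Y_t)$ is a function of $(M,Y^n)$ and $\phi$ is convex in $V$. Let $V$ be a limit point of $V_\theta$ as $\theta\downarrow0$. Then $d(V,W)\le D$ and $\phi(V,W)\le R$, which proves \eqref{eq:max-lower}. \hfill\IEEEQED

\subsection{Proof of Direct Part}

We construct a code on abstract finite sets, apply it to sequences, and then average over the source and the channel.

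\subsubsection{One-Shot Code}

In the next lemma the encoder holds $a$, the decoder holds $b$, and ${\cal G}(a,b)$ is the set of acceptable outputs.

\begin{lemma}
\label{lem:oneshot}
Let ${\cal A},{\cal B},{\cal Z}$ be finite sets, $V\in{\cal P}({\cal Z}|{\cal A})$, $Q\in{\cal P}({\cal Z}|{\cal B})$, $K\ge1$ and $0<\delta\le\frac16$. Suppose that for each $(a,b)$ in a set ${\cal S}\subset{\cal A}\times{\cal B}$ we are given ${\cal G}(a,b)\subset{\cal Z}$ such that
\begin{equation}
V({\cal G}(a,b)|a)\ge1-\delta
\quad\text{and}\quad
V(z|a)\le KQ(z|b)\ \text{ for all }z\in{\cal G}(a,b). \label{eq:hyp}
\end{equation}
Then, for every integer $N>3K\delta^{-3}\log(2|{\cal A}||{\cal B}|)$, there are a stochastic map $f:{\cal A}\to\{1,\ldots,N\}$ and a deterministic map $\kappa:\{1,\ldots,N\}\times{\cal B}\to{\cal Z}$ such that
\[
\Pr\{\kappa(f(a),b)\in{\cal G}(a,b)\}\ge1-4\delta\qquad\text{for every }(a,b)\in{\cal S}.
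\]
\end{lemma}
\begin{IEEEproof}
Put $p=\delta/K$. Draw a table of independent numbers $T(m,z)$, uniform on $(0,1)$, for $1\le m\le N$ and $z\in{\cal Z}$. Row $m$ gives the encoder and the decoder the lists
\[
{\cal C}_m(a)=\{z:T(m,z)\le pV(z|a)\},\qquad
{\cal L}_m(b)=\{z:T(m,z)\le\delta Q(z|b)\}.
\]
Call row $m$ \emph{available} if ${\cal C}_m(a)\neq\emptyset$. The encoder sends an available row chosen uniformly at random. The decoder outputs the first element of ${\cal L}_m(b)$ in a fixed order of ${\cal Z}$. Each uses a fixed default value if it has nothing to choose from.

Fix $(a,b)\in{\cal S}$. Call row $m$ \emph{good} if, for some $z\in{\cal G}(a,b)$,
\begin{equation}
z\in{\cal C}_m(a)\quad\text{and}\quad{\cal L}_m(b)=\{z\}. \label{eq:good}
\end{equation}
A good row is available, and sending it produces an output in ${\cal G}(a,b)$. By the union bound,
\[
\Pr\{m\text{ is available}\}\le p.
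\]
For $z\in{\cal G}(a,b)$ we have $pV(z|a)\le\delta Q(z|b)$, so $z\in{\cal C}_m(a)$ already implies $z\in{\cal L}_m(b)$. The event \eqref{eq:good} therefore has probability
\[
pV(z|a)\prod_{z'\ne z}\big(1-\delta Q(z'|b)\big)\ge(1-\delta)\,pV(z|a).
\]
These events are disjoint for different $z$. Summing over ${\cal G}(a,b)$ gives
\[
\Pr\{m\text{ is good}\}\ge(1-\delta)^2p.
\]

The rows are independent, and $(1-\delta)^2/2\ge1/3$. By the Chernoff bound, each of the inequalities
\begin{equation}
\#\{\text{available rows}\}<(1+\delta)Np,\qquad
\#\{\text{good rows}\}>(1-\delta)^3Np \label{eq:counts}
\end{equation}
fails with probability at most $\exp(-\delta^2Np/3)<1/(2|{\cal A}||{\cal B}|)$. So some table satisfies \eqref{eq:counts} for all $(a,b)\in{\cal S}$. Fix such a table. For each of these pairs, the encoder then sends a good row with probability at least $(1-\delta)^3/(1+\delta)\ge(1-\delta)^4\ge1-4\delta$.
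\end{IEEEproof}

\subsubsection{Code for Individual Sequences}

The next lemma involves neither a source distribution nor a channel. Its probability refers only to the encoder's choice.

\begin{lemma}
\label{lem:individual}
Fix $V\in{\cal P}({\cal U}|{\cal X})$, $Q\in{\cal P}_+({\cal U}|{\cal Y})$, $R\ge0$ and $0<\delta\le\frac16$. For all sufficiently large $n$, there is a code of rate at most $R+2\delta$ such that every pair with $r_n(x^n,y^n)\le R$ satisfies
\[
\Pr\big\{d_n\big(x^n,\psi_n(f_n(x^n),y^n)\big)>s_n(x^n,y^n)+\delta\big\}\le4\delta.
\]
\end{lemma}
\begin{IEEEproof}
Fix such a pair, and let $U^n$ have distribution $V^{\times n}(\cdot|x^n)$. The averages
\[
\frac1n\sum_{t=1}^n\log\frac{V(U_t|x_t)}{Q(U_t|y_t)}
\qquad\text{and}\qquad
\frac1n\sum_{t=1}^n d(x_t,U_t(y_t))
\]
have means $r_n(x^n,y^n)$ and $s_n(x^n,y^n)$. In each, the terms are independent and almost surely bounded in absolute value by a constant $C$ that depends only on $V$, $Q$ and $d$. Let ${\cal G}(x^n,y^n)$ consist of the values of $U^n$ of positive probability for which neither average exceeds its mean by more than $\delta$. By Chebyshev's inequality, this set has probability at least $1-\delta$ once $n\ge2C^2/\delta^3$.

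Thus \eqref{eq:hyp} holds for $V^{\times n}$, $Q^{\times n}$ and $K=\exp(n(R+\delta))$, with ${\cal S}$ the set of pairs having $r_n\le R$. Since $\log(2|{\cal X}|^n|{\cal Y}|^n)=O(n)$, Lemma \ref{lem:oneshot} applies with $N=\lfloor\exp(n(R+2\delta))\rfloor$ for large $n$. The decoder computes $u^n=\kappa(m,y^n)$ and outputs $(u_1(y_1),\ldots,u_n(y_n))$.
\end{IEEEproof}

\subsubsection{Evaluation for Maximum Distortion Class}

The equality in \eqref{eq:max-upper} is part of Lemma \ref{lem:minimax}. Denote the common value by $R^*$, fix $0<\delta\le\frac16$, and put $R=R^*+\delta$. The same lemma gives $V\in{\cal V}(E,D)$ and $Q\in{\cal P}_+({\cal U}|{\cal Y})$ such that
\begin{equation}
r(P_X,W)<R\quad\text{and}\quad s(P_X,W)\le D\qquad\text{for all }W\in{\cal W}_1(E). \label{eq:choice}
\end{equation}
There is $\gamma>0$ such that, for every distribution $\pi$ on ${\cal X}\times{\cal Y}$ with first marginal $\pi_X$,
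\begin{equation}
\|\pi_X-P_X\|\le\gamma,\ \ e(\pi)\le E
\quad\Longrightarrow\quad
r(\pi)\le R,\ \ s(\pi)\le D+\delta. \label{eq:compact}
\end{equation}
Otherwise, counterexamples for $\gamma\downarrow0$ would have a limit point $P_X(x)W(y|x)$ with $W\in{\cal W}_1(E)$ that violates \eqref{eq:choice}.

Use the code of Lemma \ref{lem:individual}. Conditioning on $(X^n,Y^n)$ and applying \eqref{eq:compact} to $\pi=P_{X^nY^n}$, we obtain, for any channel,
\[
\Pr\{d_n(X^n,\hat X^n)>D+2\delta\}
\le4\delta+\Pr\{\|P_{X^n}-P_X\|>\gamma\}+\Pr\{e_n(X^n,Y^n)>E\}.
\]
The second term tends to zero and does not depend on the channel. The third is at most $\delta$ throughout ${\cal W}_m(E)$ when $n\ge n_0(\delta)$. The rate is at most $R^*+3\delta$, and $\delta$ is arbitrary, so \eqref{eq:max-upper} follows. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:avg}}
\label{sec:avg}

\subsection{Proof of Converse Part}

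This is the argument of \cite{wk}. The channels $\lambda W_1^{\times n}+(1-\lambda)W_2^{\times n}$ form a member of ${\cal W}_a(E)$. Hence, for each $k\ge1$, there is a code of some length $n_k$ and of rate at most $R_a(D|E)+1/k$ whose expected distortions $D_{j,k}$ on $W_j^{\times n_k}$ satisfy
\[
\lambda D_{1,k}+(1-\lambda)D_{2,k}\le D+1/k.
\]
A stochastic encoder is a mixture of deterministic ones, and the left side is linear in the mixture. So we may take the encoder to be deterministic.

Let $(D_1,D_2)$ be a limit point of $(D_{1,k},D_{2,k})$. Then $\lambda D_1+(1-\lambda)D_2\le D$. To obtain a Heegard-Berger code of any large length $n$, apply the $k$-th code to consecutive blocks and give its decoder to both receivers. The leftover letters add at most $n_kd_{\max}/n$ to each distortion. Letting $n\to\infty$, and then $k\to\infty$ along the convergent subsequence, proves \eqref{eq:avg-lower}. \hfill\IEEEQED

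\subsection{Proof of Direct Part}

Fix $V\in{\cal V}(E,D)$ and $0<\delta\le\frac16$, and put $R=I(U;X)+\delta$. Take $Q(u|y)=Q(u)$ independent of $y$, positive, and so close to $P_U$ that
\[
\sum_x P_X(x)\,\KL(V(\cdot|x)\,\|\,Q)=I(U;X)+\KL(P_U\|Q)<R.
\]
Now $r_n(X^n,Y^n)$ depends only on $X^n$. By the law of large numbers, it exceeds $R$ with probability at most $\delta$ for large $n$, whatever the channel. The code of Lemma \ref{lem:individual} therefore satisfies
\[
\mathbb{E}[d_n(X^n,\hat X^n)]\le\mathbb{E}[s_n(X^n,Y^n)]+\delta+5\delta d_{\max}.
\]
For a channel of ${\cal W}_a(E)$, the average over $t$ of the distributions of $(X_t,Y_t)$ has the form $P_X(x)\bar W(y|x)$, and $e(P_X,\bar W)=\mathbb{E}[e_n(X^n,Y^n)]\le E$. Thus $\bar W\in{\cal W}_1(E)$, and
\[
\mathbb{E}[s_n(X^n,Y^n)]=d(V,\bar W)\le D.
\]
The rate is at most $I(U;X)+3\delta$, and $\delta$ is arbitrary, so \eqref{eq:avg-upper} follows. \hfill\IEEEQED

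\section{Conclusion}

We reproved the bounds of Watanabe and Kuzuoka, obtaining both upper bounds from one code for individual pairs of sequences. The channel class enters only through the choice of $V$ and $Q$ and through the final averaging. The bounds themselves are unchanged, and the gap between the upper and the lower bounds is not addressed here.

\appendix

\subsection{Minimax Theorem}

We use the following special case of Sion's theorem \cite{sion}. Let $A$ and $B$ be nonempty convex subsets of Euclidean spaces, with $A$ compact. Let $F:A\times B\to\mathbb{R}$ be continuous, concave in its first argument and convex in its second. Then
\[
\max_{a\in A}\inf_{b\in B}F(a,b)=\inf_{b\in B}\max_{a\in A}F(a,b).
\]

\subsection{Chernoff Bound}

Let $S$ be a binomial random variable, $0<\delta<1$ and $\mu>0$. Then \cite[Ch.~4]{mu}
\begin{align*}
\Pr\{S\ge(1+\delta)\mu\}&\le\exp(-\delta^2\mu/3)\qquad\text{if }\mathbb{E}[S]\le\mu,\\
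\Pr\{S\le(1-\delta)\mu\}&\le\exp(-\delta^2\mu/2)\qquad\text{if }\mathbb{E}[S]\ge\mu.
\end{align*}
In \eqref{eq:counts} these are used with $\mu=Np$ and $\mu=(1-\delta)^2Np$, respectively.

\end{document}
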